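# ROOT-EXPONENTIAL CONVERGENCE OF THE ENTROPY-LIKE PROXIMAL ALGORITHM FOR STRICTLY COMPLEMENTARY SYMMETRIC CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eggermont's entropy-like proximal algorithm converges linearly on linear programs. Pan and Chen [*SIAM J. Optim.*, 19 (2008), pp. 883–910] extended it to second-order cones and left its rate open. We study this rate on an arbitrary symmetric cone. We assume strict feasibility, a strictly complementary boundary solution, steps bounded above and away from zero, and a convex $C^2$ objective with quadratic growth, which is automatic for linear and convex quadratic objectives. If $\sigma_k$ is the sum of the first $k$ steps, the error is at most $\exp(-(1-o(1))\sqrt{\kappa\sigma_k})$, where the curvature constant $\kappa$ is at least the smallest positive eigenvalue of the multiplier. If the solution is also unique and nondegenerate and $\kappa$ is finite, this bound is exact. Every sequence then either converges linearly or has error $\exp(-(1+o(1))\sqrt{\kappa_j\sigma_k})$ for an eigenvalue $\kappa_j$ of an explicit pencil, and $\kappa$ itself occurs on a nonempty open set of starting points. On such problems, a kernel of the Pan–Chen class gives linear convergence from every starting point if and only if its slope at zero is finite. If moreover the objective is linear, exchanging the two arguments of the entropy leaves an error of order at least $1/k$ from almost every starting point.

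**Key words.** proximal method, relative entropy, symmetric cone, rate of convergence, strict complementarity

**AMS subject classifications.** 65K05, 90C22, 90C25

## 1. Introduction.

We study the convex symmetric cone program

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal F:=\mathcal L\cap\mathcal K, \tag{1}$$

where $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra $\mathbb V$, $\mathcal L\subseteq\mathbb V$ is an affine subspace, and $f$ is convex. Linear, second-order cone (SOC), and semidefinite programs are of this form. A constraint $A\zeta+b\in\mathcal K$ with $A$ injective corresponds to $\mathcal L=b+\operatorname{range}A$.

Let $\mathcal F^\circ:=\mathcal L\cap\operatorname{int}\mathcal K$. Given steps $\mu_k>0$, the interior proximal-like algorithm is

$$x^0\in\mathcal F^\circ,\qquad x^k\in\operatorname*{argmin}_{x\in\mathcal F^\circ}\big\{f(x)+\mu_k^{-1}D(x,x^{k-1})\big\}, \tag{2}$$

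where a scalar kernel $\phi$ generates the distance-like function

$$D(x,y):=\operatorname{tr}\big[\phi(y)-\phi(x)-\phi'(x)\circ(y-x)\big]. \tag{3}$$

We write $\sigma_k:=\mu_1+\dots+\mu_k$. The main example is the entropy $\phi(t)=t\ln t-t+1$, for which (2) on the orthant is the algorithm of Eggermont [11]. Pan and Chen [16] introduced (2) for SOCs and a class $\Phi$ of kernels. They proved that, if a solution exists, the objective gap is $O(1/\sigma_k)$ and all accumulation points are optimal. They named the convergence rate and the extension to symmetric cones as further problems.

On linear programs, Eggermont's algorithm converges linearly with constant steps; see Iusem and Teboulle [13] and, for its dual form, Powell [19]. So does the usual entropic Bregman method, in which the two arguments of $D$ are exchanged [22]. The theory for nonpolyhedral cones [3, 10, 14, 17] gives $O(1/\sigma_k)$ estimates for objective values, and convergence of the iterates for special distances. Pauwels [18] showed that the classical convergence argument for Legendre kernels is confined to polyhedra. Finer boundary analyses of Bregman methods [4, 7, 8] mainly concern separable kernels, while the conic rates in [9, 23] concern different, primal-dual, algorithms. To our knowledge, the rate of (2) at a boundary solution of a nonpolyhedral problem was not known, even for a linear objective on a disc.

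We show that the linear rate is replaced by a root-exponential one. Assume strict feasibility, strict complementarity at a boundary solution, and a $C^2$ objective with quadratic growth (assumptions A1–A3 below), and let the steps be bounded above and away from zero. For the entropy, Theorem 5.1 gives a solution $\bar x$ with

$$\|x^k-\bar x\|\le\exp\big(-(1-o(1))\sqrt{\kappa\sigma_k}\big). \tag{4}$$

The constant $\kappa$ is at least the smallest positive eigenvalue of any strictly complementary multiplier. If $\kappa=+\infty$, then (4) is understood to hold with every finite constant. Neither uniqueness nor nondegeneracy is required.

Suppose in addition that the solution is unique and nondegenerate and that $\kappa<+\infty$. Theorem 6.1 shows that (4) is an equality on a nonempty open set of starting points. It also shows that every sequence which does not converge linearly obeys the same law, with one of finitely many constants. Both theorems are proved for all kernels in $\Phi$ with infinite slope at zero, with a rate function computed from $\phi$. On the problems of Theorem 6.1 the remaining kernels converge linearly. For linear objectives, the usual entropic method has an error of order at least $1/k$ on these problems from almost every starting point. Thus the order of the arguments, which does not affect the type of rate on polyhedra, here separates $O(\ln^2(1/\varepsilon))$ iterations from $\Omega(1/\varepsilon)$.

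The reason is roughly as follows. Near a boundary solution the iterates must turn their eigenvectors, and a turn through an angle $\vartheta$ costs about $\vartheta^2\ln(1/\lambda)$, where $\lambda$ is the small eigenvalue involved. In the usual method $\lambda$ decays geometrically, so turning becomes expensive quickly. In (2), the optimality condition and the inclusion $x^{k-1}\in\mathcal K$ force $\lambda$ to be at least of order $\vartheta^2$. At error $\varepsilon$ the cost factor is therefore about $2\ln(1/\varepsilon)$, and $\ln^2(1/\varepsilon)$ gains a constant in each step. Lemma 4.3 makes this precise.

Section 2 collects facts on Jordan algebras, and section 3 carries the basic theory of [16] over to symmetric cones. Section 4 studies a step near the solution set. Sections 5 and 6 prove the upper bound and its exactness, section 7 compares other distances, and section 8 concludes.

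Throughout, $L$ is the linear subspace parallel to $\mathcal L$, $f_*$ is the optimal value, $\mathcal X$ is the solution set, $F:=f-f_*$, and $F_k:=F(x^k)$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such factors. For a symmetric bilinear form $N$ we write $N(v):=N(v,v)$. Linear convergence means an error $O(\theta^k)$ with $\theta<1$.

## 2. Preliminaries.

We refer to [12] for Euclidean Jordan algebras. Let $\mathbb V$ have rank $n$, unit $e$, and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and put $P(x)v:=2x\circ(x\circ v)-x^2\circ v$. Every $x$ has a spectral decomposition $x=\sum_i\lambda_ic_i$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and an orthonormal Jordan frame $c_1,\dots,c_n$. Relative to this frame, every $v$ has an orthogonal Peirce decomposition

$$v=\sum_iv_ic_i+\sum_{i<j}v_{ij},\qquad v_i=\langle v,c_i\rangle,\qquad c_i\circ v_{ij}=c_j\circ v_{ij}=\tfrac12v_{ij}.$$

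For a scalar function $g$ we set $g(x):=\sum_ig(\lambda_i)c_i$.

**PROPERTY 2.1.**

(a) *If $g$ is $C^1$, so is $x\mapsto g(x)$. Its derivative $\nabla g(x)$ multiplies $v_i$ by $g'(\lambda_i)$ and $v_{ij}$ by the divided difference of $g$ at $\lambda_i,\lambda_j$. The function $\operatorname{tr}g(x)$ has gradient $g'(x)$, and it is convex if $g$ is convex.*

(b) *If $y\in\mathcal K$, then $y_i\ge0$ and $\|y_{ij}\|^2\le2y_iy_j$ in every Jordan frame.*

For (a), see [5, 21]. Part (b) holds because $P(c_i+c_j)y$ lies in the cone of a rank-two subalgebra, where its determinant is $y_iy_j-\frac12\|y_{ij}\|^2$.

Fix $r<n$ and a compact set $\Omega$ of elements of $\mathcal K$ of rank $r$. Near $\Omega$, the first $r$ eigenvalues are uniformly separated from the others. By Cauchy's integral formula, the maps

$$q(x):=\sum_{j>r}c_j,\qquad w(x):=\sum_{j>r}\lambda_jc_j,\qquad\omega(x):=\sum_{j>r}\lambda_j$$

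are smooth there. So are the orthogonal projections

$$\Pi_1^x:=P(e-q(x)),\qquad\Pi_0^x:=P(q(x)),\qquad\Pi_{1/2}^x:=I-\Pi_1^x-\Pi_0^x.$$

The last one keeps the components $v_{ij}$ with $i\le r<j$. Note that $\|w(x)\|\le\omega(x)$ for $x\in\mathcal K$.

**LEMMA 2.1.** *Near $\Omega$ we have $\nabla\omega(x)=q(x)$ and*

$$\nabla w(x)=\Pi_0^x+O(\|w(x)\|),\qquad\nabla q(x)v=-\sum_{i\le r<j}\frac{v_{ij}}{\lambda_i-\lambda_j}.$$

*In particular, the form*

$$N_x(v):=\sum_{i\le r<j}\frac{\|v_{ij}\|^2}{\lambda_i-\lambda_j}=-\langle\nabla^2\omega(x)v,v\rangle \tag{5}$$

*depends smoothly on $x$.*

*Proof.* Apply Property 2.1(a) to functions that vanish near the first $r$ eigenvalues and equal $t$ or $1$ near zero. ∎

## 3. Distance-like functions in symmetric cones.

Following [16], let $\Phi$ be the class of continuous functions $\phi:[0,\infty)\to\mathbb R$ such that

- (C.1) $\phi$ is strictly convex;
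- (C.2) $\phi$ is $C^2$ on $(0,\infty)$, and $\phi''(0+)=+\infty$;
- (C.3) $t\phi'(t)-\phi(t)$ is convex on $(0,\infty)$;
- (C.4) $x\mapsto\langle z,\phi'(x)\rangle$ is concave on $\operatorname{int}\mathcal K$ for each $z\in\mathcal K$.

On an SOC, (C.4) is SOC-concavity of $\phi'$. These conditions imply that $\phi''$ is positive and nonincreasing and that $t\phi''(t)$ is nondecreasing. We call $\phi$ *steep* if $\phi'(0+)=-\infty$. Rates will be expressed through

$$\Lambda(t):=\phi'(1)-\phi'(t),\qquad\Psi(\varepsilon):=\int_\varepsilon^1\Lambda(t^2)\,\frac{dt}{t}. \tag{6}$$

*Example* 3.1. The function $\langle z,x^{-1}\rangle$ is convex on $\operatorname{int}\mathcal K$ for $z\in\mathcal K$ [15]. Up to constants, $\ln t$, $\ln(1+t)$, and $t^\nu$ with $0<\nu<1$ are positive mixtures of the functions $-1/(t+\beta)$, $\beta\ge0$. Hence the four kernels in [16, Examples 3.1–3.4] satisfy (C.4) on every symmetric cone. The third is not steep. For the other three, $t\phi''(t)\to\alpha_0>0$ as $t\downarrow0$, so $\Psi(\varepsilon)\sim\alpha_0\ln^2(1/\varepsilon)$. For the entropy, $\Psi(\varepsilon)=\ln^2(1/\varepsilon)$.

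**LEMMA 3.1.** *Let $\phi\in\Phi$, $\alpha:=\phi''(1)$, and $0<\lambda\le\tau\le1$.*

(a) *$0\le\Lambda(\lambda)-\Lambda(\tau)\le\alpha\ln(\tau/\lambda)$ and $\Lambda(\tau^2)\le2\Lambda(\tau)$.*

(b) *If $\beta:=\Lambda(\lambda)-\Lambda(\tau)>\alpha$, then $1/\phi''(\lambda)\le(\tau/\alpha)\exp(1-\beta/\alpha)$.*

(c) *$\Lambda(\tau^2)^2/(4\alpha)\le\Psi(\tau)\le\alpha\ln^2(1/\tau)$.*

(d) *If $\phi$ is steep, $\varepsilon\to0$, and $c\le\varepsilon'/\varepsilon\le C\Lambda(\varepsilon^2)^{1/2}$, then $\Psi(\varepsilon')/\Psi(\varepsilon)\to1$.*

*Proof.* (a) Integrate the inequalities $\phi''(t)\le\alpha/t$ and $\tau\phi''(\tau t)\le\phi''(t)$, valid on $(0,1]$.

(b) Put $t_0:=\alpha/\phi''(\lambda)$. On $[\lambda,\tau]$ we have $\phi''(t)\le\alpha/\max\{t,t_0\}$. Since $\beta=\int_\lambda^\tau\phi''>\alpha$, it follows that $t_0<\tau$ and $\beta\le\alpha+\alpha\ln(\tau/t_0)$.

(c) The upper bound follows from (a). For the lower bound, integrate $-\frac{d}{dt}\Lambda(t^2)^2\le4\alpha\Lambda(t^2)/t$.

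(d) By (a), $\Psi(\varepsilon')-\Psi(\varepsilon)=O(\Lambda(\varepsilon^2)\ln\Lambda(\varepsilon^2))$. This is $o(\Psi(\varepsilon))$ by (c). ∎

Put $J(x):=\nabla\phi'(x)$. This operator is self-adjoint, and $J(x)\succeq\phi''(\lambda_1)I$. By (C.3), (C.4), and Property 2.1(a), the function $D(\cdot,z)$ is convex for $z\in\mathcal K$, with gradient $J(x)(x-z)$. If $z=\sum_l\lambda_l'c_l'$, then

$$D(x,z)=\sum_{i,l}\langle c_i,c_l'\rangle\,d_\phi(\lambda_l',\lambda_i),\qquad d_\phi(t',t):=\phi(t')-\phi(t)-\phi'(t)(t'-t)\ge0. \tag{7}$$

The weights form a doubly stochastic matrix. Since $\partial_td_\phi(t',t)=(t-t')\phi''(t)$ is bounded below by a positive constant for large $t$, the level sets of $D(\cdot,z)$ are bounded.

From now on we assume that $\mu_k\ge\underline\mu>0$ and that the following hold.

- (A1) $f:\mathbb V\to\mathbb R$ is convex and $C^2$, and $\mathcal F^\circ\ne\emptyset$.
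- (A2) There are $\hat x\in\mathcal X$ and $0\ne\bar s\in\mathcal K$ with $\bar s-\nabla f(\hat x)\in L^\perp$, $\langle\bar s,\hat x\rangle=0$, and $\hat x+\bar s\in\operatorname{int}\mathcal K$.

Assumption A2 is strict complementarity at a boundary solution. Parts (a) and (b) below follow the arguments of [16].

**PROPOSITION 3.1.** *Let $y\in\mathcal F^\circ$ and $\mu\ge\underline\mu$.*

(a) *The function $f+\mu^{-1}D(\cdot,y)$ attains its minimum over $\mathcal F^\circ$. For any minimizer $x$, with $\Delta:=y-x$,*

$$s:=\mu^{-1}J(x)\Delta\in\nabla f(x)+L^\perp. \tag{8}$$

(b) *For all $z\in\mathcal F$,*

$$\langle J(x)\Delta,\Delta\rangle\le\mu(f(y)-f(x)),\qquad\mu(f(x)-f(z))\le D(y,z)-D(x,z). \tag{9}$$

(c) *If $x$ and $y$ range over a bounded set, so does $s$.*

*Proof.* (a) Replace $D(\cdot,y)$ by its lower semicontinuous hull. The objective then has compact level sets in $\mathcal F$, so it has a minimizer $x\in\mathcal F$. Suppose $x\notin\operatorname{int}\mathcal K$, and put $x_t:=x+t(y-x)$. As $t\downarrow0$,

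$$\frac{d}{dt}D(x_t,y)=-\frac{\langle J(x_t)(y-x_t),y-x_t\rangle}{1-t}\le-\phi''(\lambda_n(x_t))\big(\lambda_n(y)-\lambda_n(x_t)\big)^2\to-\infty.$$

This contradicts minimality. So $x\in\mathcal F^\circ$, and (8) is the optimality condition.

(b) By (8) and convexity, $\langle s,\Delta\rangle\le f(y)-f(x)$, and

$$D(y,z)-D(x,z)\ge\langle J(x)(x-z),\Delta\rangle=\mu\langle s,x-z\rangle\ge\mu(f(x)-f(z)).$$

(c) For $z\in\mathcal K$, the function $t\mapsto\langle z,\phi'(x+ty)\rangle$ is concave and bounded below on $[0,\infty)$, hence nondecreasing. Thus $J(x)y\in\mathcal K$. Also, $J(x)x=\sum_i\lambda_i\phi''(\lambda_i)c_i$ is bounded. Therefore $s+Ce\in\mathcal K$, and $\langle s,x\rangle=\mu^{-1}\langle\Delta,J(x)x\rangle$ is bounded. For a fixed $z\in\mathcal F^\circ$, so is $\langle s,z\rangle=\langle s,x\rangle+\langle\nabla f(x),z-x\rangle$. As $z\in\operatorname{int}\mathcal K$, this bounds $s$. ∎

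We call such a triple $(y,\mu,x)$ a *step*, and keep the notation $\Delta$ and $s$. By (9), the sequence $F_k$ is nonincreasing, and

$$\sigma_kF_k+D(x^k,\hat x)\le D(x^0,\hat x). \tag{10}$$

Hence $\{x^k\}$ is bounded and its accumulation points are solutions.

## 4. Properties of a step near the solution set.

Let $r<n$ be the rank of $\hat x$ and $\bar q:=q(\hat x)$. Write $\Pi_1,\Pi_{1/2},\Pi_0$ for the projections at $\hat x$, and $V_1,V_{1/2},V_0$ for their ranges. By A2, $\bar s\in V_0$ and $\bar s-\lambda_+\bar q\in\mathcal K$, where $\lambda_+$ is the smallest positive eigenvalue of $\bar s$.

The convex function $G(x):=F(x)-\langle\bar s,x\rangle$ vanishes at $\hat x$ and is stationary there on $\mathcal L$. So $G\ge0$ on $\mathcal L$, and

$$\|\Pi_0x\|\le\langle\bar q,x\rangle\le F(x)/\lambda_+\qquad\forall x\in\mathcal F. \tag{11}$$

It follows that every $z\in\mathcal X$ lies in $V_1$ and satisfies $G(z)=0$ and $\nabla G(z)\in L^\perp$. If $z$ has rank $r$, then $q(z)=\bar q$. Our last standing assumption is quadratic growth.

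- (A3) Near each solution of rank $r$, there is $c>0$ with $F(x)\ge c\operatorname{dist}(x,\mathcal X)^2$ for feasible $x$.

**DEFINITION 4.1.** *For a solution $\bar x$ of rank $r$, the curvature constant is*

$$\kappa(\bar x):=\sup\{\kappa'\ge0:\ 2F(x)\ge\kappa'N_{\bar x}(x)\text{ for all }x\in\mathcal F\text{ near }\bar x\}.$$

**LEMMA 4.1.** (a) *If $f$ is linear or convex quadratic, then A3 follows from A2.*

(b) *Under A1–A3, $\kappa(\bar x)\ge\lambda_+$.*

*Proof.* (a) This is a familiar error bound; cf. [20]. The set

$$\mathcal A:=\{x\in\mathcal L\cap V_1:\ \nabla^2f\,(x-\hat x)=0\}$$

is affine, and $\mathcal X=\mathcal A\cap\mathcal K$ coincides with $\mathcal A$ near a solution of rank $r$. For bounded feasible $x$, Property 2.1(b) and (11) give $\|x-\Pi_1x\|^2\le CF(x)$. Also, $\|\nabla^2f\,(x-\hat x)\|^2\le CG(x)\le CF(x)$. Hence $\operatorname{dist}(x,\mathcal A)^2\le CF(x)$.

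(b) Let $x\to\bar x$ in $\mathcal F$, let $z$ be the nearest solution, and put $d:=x-z$. Then $\|d\|^2=O(F(x))$. By Lemma 2.1,

$$0\le\omega(x)=\langle\bar q,x\rangle-\tfrac12N_z(d)+O(\|d\|^3).$$

Since $z\in V_1$, we get $N_{\bar x}(x)=N_{\bar x}(d)=N_z(d)+o(F(x))\le(2/\lambda_++o(1))F(x)$. ∎

**LEMMA 4.2.** *If $\phi$ is steep, every accumulation point of $\{x^k\}$ has rank $r$.*

*Proof.* Pass to a subsequence along which the eigenvalues and frames converge, with limit $\sum_i\lambda_ic_i\in V_1$. Suppose its rank is less than $r$. Then the idempotent $\sum_{\lambda_i=0}c_i$ has rank greater than $n-r$, so it is not orthogonal to $\hat x$. By steepness, one term of (7) for $D(x^k,\hat x)$ tends to $+\infty$. This contradicts (10). ∎

The coefficients of $J(x)$ on the range of $\Pi_{1/2}^x$ cannot be bounded in terms of the error, because some eigenvalues of $x$ may be far smaller than the error. The next lemma shows that these coefficients can be capped with a negligible effect on (8).

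**LEMMA 4.3.** *Let $\phi$ be steep. Consider steps with $y$ bounded and $x$ in a small neighborhood of a compact set of solutions of rank $r$, and let $\tau\downarrow0$. There is a self-adjoint operator $J^\tau$ with $0\prec J^\tau\preceq J(x)$ such that, uniformly over these steps,*

$$\mu s=J^\tau\Delta+o(\mu\sqrt\tau). \tag{12}$$

*In the frame of $x$, it agrees with $J(x)$ except on the components $v_{ij}$ with $i\le r<j$. It multiplies these by*

$$\frac{\gamma_{ij}\Lambda(\tau)}{\lambda_i-\lambda_j},\qquad\gamma_{ij}=\min\Big\{\frac{\Lambda(\lambda_j)}{\Lambda(\tau)},1\Big\}+o(1). \tag{13}$$

*Proof.* Decompose all vectors in the frame of $x$, and let $i\le r<j$. The vector $s$ is bounded and $\lambda_j\le\alpha/\phi''(\lambda_j)$, so (8) gives

$$y_j=\lambda_j+\frac{\mu s_j}{\phi''(\lambda_j)}\le\frac{C\mu}{\phi''(\lambda_j)}. \tag{14}$$

Since $\Delta_{ij}=y_{ij}$ and $y\in\mathcal K$, Property 2.1(b) yields

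$$\|\Delta_{ij}\|^2\le C\mu/\phi''(\lambda_j). \tag{15}$$

The coefficient of $J(x)$ on this component is $(\Lambda(\lambda_j)-\Lambda(\lambda_i))/(\lambda_i-\lambda_j)$, where $\Lambda(\lambda_i)=O(1)$. Put $\beta_j:=\Lambda(\lambda_j)-\Lambda(\tau)$. If $\beta_j\le\Lambda(\tau)^{1/2}$, keep the coefficient. Otherwise replace it by $\Lambda(\tau)/(\lambda_i-\lambda_j)$. This defines $J^\tau$, and (13) holds because $\Lambda(\tau)\to\infty$.

For small $\tau$, a replaced coefficient is lowered by an amount in $[0,C\beta_j]$. By (15) and Lemma 3.1(b), the resulting change in $J(x)\Delta$ is at most

$$C\sqrt{\mu\tau}\,\beta_j\exp(-\beta_j/(2\alpha)).$$

Since $\beta_j>\Lambda(\tau)^{1/2}\to\infty$ and $\mu\ge\underline\mu$, this is $o(\mu\sqrt\tau)$. ∎

## 5. Rate of convergence.

We first bound the decrease in one step. To do so, we test (8) on a vector of $L$ whose component on the small eigenspaces is almost $2w(x)$. This choice avoids any nondegeneracy assumption.

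**PROPOSITION 5.1.** *Let $\phi$ be steep and let A1–A3 hold. Put $d^k:=x^k-z^k$, where $z^k$ is the solution nearest to $x^k$. Then $\|d^k\|^2=O(F_k)$ and*

$$F_{k-1}-F_k\ge\frac{(4-o(1))\mu_kF_k^2}{CF_k+(1+o(1))\Lambda(F_k)N_{x^k}(d^k)}. \tag{16}$$

*Proof.* By Lemma 4.2, the accumulation points form a compact set of solutions of rank $r$. Hence A3 and Lemmas 2.1 and 4.3 apply uniformly for large $k$, and $z^k$ has rank $r$. We drop the index $k$. By (11), $F>0$ and $\Pi_0d=\Pi_0x=O(F)$. Also, $d=O(F^{1/2})$ and $\omega(x)=\langle\bar q,x\rangle+O(\|d\|^2)=O(F)$.

Fix a linear right inverse $R$ of the map $\Pi_0:L\to\Pi_0L$, and set

$$v:=d+R\Pi_0d\in L.$$

Then $\langle\bar s,v\rangle=2\langle\bar s,x\rangle$. Taylor expansion at $z$ gives $\langle\nabla G(x),v\rangle=2G(x)+o(F)$. By (8),

$$\langle s,v\rangle=\langle\nabla f(x),v\rangle=(2+o(1))F. \tag{17}$$

Next apply the trapezoidal rule to $w$ on the segment $[z,x]$. Since $w(z)=0$, Lemma 2.1 gives

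$$2w(x)=\nabla w(z)d+\nabla w(x)d+O(\|d\|^3)=\Pi_0d+\Pi_0^xd+O(F^{3/2}).$$

Moreover, $\Pi_0^xR\Pi_0d=\Pi_0d+O(F^{3/2})$. Therefore

$$\hat v:=(I-\Pi_0^x)v+2w(x)=v+O(F^{3/2}).$$

As $s$ is bounded, (17) and Lemma 4.3 with $\tau=F$ imply

$$\langle J^\tau\Delta,\hat v\rangle=(2+o(1))\mu F. \tag{18}$$

By (9), $\langle J^\tau\Delta,\Delta\rangle\le\mu(F_{k-1}-F_k)$. The operator $J^\tau$ is bounded on the range of $\Pi_1^x$, and

$$\langle J^\tau w(x),w(x)\rangle=\sum_{j>r}\lambda_j^2\phi''(\lambda_j)\le\alpha\omega(x)=O(F).$$

Using (13), $N_x(v)=N_x(d)+O(F^{3/2})$, and $\Lambda(F)F^{1/2}\to0$, we obtain

$$\langle J^\tau\hat v,\hat v\rangle\le CF+(1+o(1))\Lambda(F)N_x(d).$$

The Cauchy–Schwarz inequality in (18) now gives (16). ∎

**THEOREM 5.1.** *Let $\phi\in\Phi$ be steep, let A1–A3 hold, and let $0<\underline\mu\le\mu_k\le\bar\mu$. For every $x^0\in\mathcal F^\circ$, the sequence (2) converges to a solution $\bar x$ of rank $r$, and*

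$$\liminf_{k\to\infty}\frac{\Psi(\|x^k-\bar x\|)}{\sigma_k}\ \ge\ \liminf_{k\to\infty}\frac{\Psi(\sqrt{F_k})}{\sigma_k}\ \ge\ \kappa(\bar x)\ \ge\ \lambda_+. \tag{19}$$

*In particular, for the entropy, every $0<\kappa'<\kappa(\bar x)$, and all large $k$,*

$$\|x^k-\bar x\|\le\exp\big(-\sqrt{\kappa'\sigma_k}\big),\qquad f(x^k)-f_*\le\exp\big(-2\sqrt{\kappa'\sigma_k}\big).$$

*Proof.* Put $\delta_k:=F_{k-1}-F_k$. Since $N_{x^k}(d^k)=O(F_k)$, Proposition 5.1 gives

$$\delta_k\ge c\mu_kF_k/\Lambda(F_k) \tag{20}$$

for large $k$. This implies $\delta_k\ge cF_{k-1}/\Lambda(F_{k-1})$. Indeed, the claim is clear if $F_k\le F_{k-1}/2$, and otherwise it follows from Lemma 3.1(a).

We now use the standard Łojasiewicz summation, as in [2]. By (9), and because $\Lambda(t)/t$ decreases on $(0,1)$,

$$\|x^k-x^{k-1}\|\le C\sqrt{\delta_k}\le C\delta_k\sqrt{\Lambda(F_{k-1})/F_{k-1}}\le C\int_{F_k}^{F_{k-1}}\sqrt{\Lambda(t)/t}\,dt.$$

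Summing and using Lemma 3.1(a), we see that $x^k$ has a limit $\bar x$ and that

$$\|x^k-\bar x\|\le C\sqrt{F_k\Lambda(F_k)}.$$

The limit has rank $r$ by Lemma 4.2, and Lemma 3.1(d) gives the first inequality in (19).

Let $0<\kappa'<\kappa(\bar x)$. Since $N_{x^k}(d^k)=N_{\bar x}(x^k)+o(F_k)$, (16) and Definition 4.1 show that, for large $k$,

$$F_{k-1}\ge(1+h_k)F_k,\qquad h_k:=2\kappa'\mu_k/\Lambda(F_k)\to0.$$

Consequently,

$$\Psi(\sqrt{F_k})-\Psi(\sqrt{F_{k-1}})\ge\frac12\int_{F_k}^{(1+h_k)F_k}\Lambda(t)\,\frac{dt}{t}=(1+o(1))\kappa'\mu_k.$$

Summation gives the second inequality in (19). The third is Lemma 4.1(b). ∎

*Remark* 5.1. (a) By Lemma 3.1(c), every steep kernel converges at least root-exponentially under these assumptions. On the orthant $N_x=0$, and (16) recovers a linear rate.

(b) Inequality (20) does not need an upper bound on the steps. If $\mu_k\ge ck$, it gives $F_k\le\max\{\exp(-k),F_{k-1}/(1+c')\}$ for some $c'>0$ and all large $k$. So linearly growing steps suffice for linear convergence of the objective values.

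(c) Strict complementarity cannot be omitted. For $f(x)=x^2/2$ on $\mathbb R_+$, the entropy gives $x^{k-1}=x^k+\mu_k(x^k)^2$, so $x^k\sim1/\sigma_k$ for bounded steps.

## 6. Exactness of the rate.

In this section $\phi$ is steep, the steps lie in $[\underline\mu,\bar\mu]$, and we add the following assumption to A1–A3.

- (A4) The solution $\bar x$ is unique and nondegenerate, that is, $\Pi_0L=V_0$.

For linear semidefinite programs, uniqueness, nondegeneracy, and strict complementarity are generic [1].

Put $N:=N_{\bar x}$ and $T:=L\cap\ker\Pi_0$. Take a common Jordan frame of $\bar x$ and $\bar s$, with eigenvalues $\bar\lambda_i$ and $\bar s_j$. For $t\in T$, define

$$Q(t):=\langle\nabla^2f(\bar x)t,t\rangle+\sum_{i\le r<j}\frac{\bar s_j}{\bar\lambda_i}\|t_{ij}\|^2. \tag{21}$$

This is the form that appears in second-order optimality conditions [6]. Let $\ell(x):=F(x)-\langle\bar s,w(x)\rangle$, so that $\ell(\bar x)=0$ and $\nabla\ell(\bar x)\in L^\perp$.

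**LEMMA 6.1.** *Near $\bar x$, the set $\mathcal M:=\{x\in\mathcal L:w(x)=0\}\subseteq\mathcal F$ is a smooth manifold with tangent space $T$ at $\bar x$. On $T$, the form $Q$ equals $\nabla^2\ell(\bar x)$ and is positive definite. Moreover,*

$$\kappa(\bar x)=\inf\{Q(t)/N(t):\ t\in T,\ N(t)>0\}.$$

*Proof.* For $x$ near $\bar x$, the map $\Pi_0$ is injective on the range of $\Pi_0^x$. So $\mathcal M$ is defined by $\Pi_0w(x)=0$, and the first claim follows from A4 and the implicit function theorem.

Let $t\in T$ and $x=\bar x+\eta t$. Then $w(x)=O(\eta^2)$ and $q(x)=\bar q+\eta\dot q+O(\eta^2)$, where $\dot q=-\sum_{i\le r<j}t_{ij}/\bar\lambda_i$. Differentiating $P(q)\bar s=2q\circ(q\circ\bar s)-q\circ\bar s$ at $\eta=0$ gives $2\dot q\circ\bar s$. Therefore

$$\langle\bar s,\nabla w(x)t\rangle=\langle P(q(x))\bar s,t\rangle+O(\eta^2)=-\eta\sum_{i\le r<j}\frac{\bar s_j}{\bar\lambda_i}\|t_{ij}\|^2+O(\eta^2),$$

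which identifies $\nabla^2\ell(\bar x)$ with $Q$ on $T$.

Now let $x\in\mathcal F$ be near $\bar x$, and put $d:=x-\bar x$ and $t:=d-R\Pi_0d\in T$, with $R$ as in section 5. By Lemma 2.1,

$$\Pi_0d=w(x)+O(\|d\|^2),\qquad\|d\|\asymp\|t\|+\omega(x). \tag{22}$$

Also $\langle\bar s,w(x)\rangle\asymp\omega(x)$, since $\langle\bar s,c_j\rangle\ge\lambda_+-o(1)$ for $j>r$. Taylor expansion gives

$$F(x)=\tfrac12Q(t)+\langle\bar s,w(x)\rangle+o(\|t\|^2+\omega(x)),\qquad N(x)=N(t)+o(\|t\|^2+\omega(x)). \tag{23}$$

Restricting (23) to $\mathcal M$ and using A3 shows that $Q$ is positive definite, and that $\kappa(\bar x)$ is at most the stated infimum. Applying (23) on all of $\mathcal F$ gives the reverse inequality. ∎

The kernel of $N$ on $T$ is $T_1:=T\cap V_1$. Let $T_2$ be its $Q$-orthogonal complement in $T$, and let $p:=\dim T_2$. Define $H:T_2\to T_2$ by $N(Ht,t')=Q(t,t')$. This operator is self-adjoint for the inner product $N$, with eigenvalues

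$$0<\kappa_1\le\dots\le\kappa_p.$$

By Lemma 6.1, $\kappa(\bar x)=\kappa_1$ if $p\ge1$, and $\kappa(\bar x)=+\infty$ if $p=0$. For a linear objective, $T_1=\{0\}$, so $p=\dim L-\dim V_0$, and every $\kappa_j$ lies between the smallest and largest positive eigenvalues of $\bar s$.

After subtracting from $R$ a linear map into $T_2$, we may assume that $N(RV_0,T_2)=0$. For $x\in\mathcal L$, write

$$x-\bar x=a(x)+u(x)+R\Pi_0(x-\bar x),\qquad a(x)\in T_1,\quad u(x)\in T_2.$$

As $x\to\bar x$, the operator $J(x)\Pi_1^x$ converges. To see this, apply Property 2.1(a) to a function that equals $\phi'$ near the positive eigenvalues of $\bar x$ and vanishes near zero. The limit defines a form $B$ that is positive definite on $V_1$. We use the norms $|a|:=B(a)^{1/2}$ and $|u|:=N(u)^{1/2}$.

The next lemma shows that $a$ and $\omega$ contract quickly, whereas $u$ moves slowly.

**LEMMA 6.2.** *There are $M,C_0>0$ and $\theta\in(0,1)$ such that, with $m:=|a|+M\omega$, the following hold uniformly for steps $(y,\mu,x)$ as $y\to\bar x$.*

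(a) *We have*

$$\begin{aligned}m(x)&\le\theta m(y)+o(|u(y)|),\\ |u(x)-u(y)|&\le C_0m(y)+o(|u(y)|),\\ \omega(x)&\le\theta\omega(y)+C_0(m(y)+|u(y)|)^2.\end{aligned}$$

(b) *If $m(y)=o(|u(y)|)$ and $\omega(y)=O(|u(y)|^2)$, then*

$$u(x)=u(y)-\frac{\mu}{\Lambda(|u(y)|^2)}\big[Hu(y)+o(|u(y)|)\big].$$

(c) *If $\Lambda(\lambda_n(x))-\Lambda(\lambda_{r+1}(x))=O(1)$, then $u(x)-u(y)=o(\|y-\bar x\|)$.*

*Proof.* Put $\varepsilon:=\|x-\bar x\|+\|y-\bar x\|$ and $\Lambda_\varepsilon:=\Lambda(\varepsilon^2)$. Since $f(x)\le f(y)$ and the solution is unique, $\varepsilon\to0$. Thus $\Lambda_\varepsilon\to\infty$ and $\varepsilon\Lambda_\varepsilon\to0$. We apply Lemma 4.3 with $\tau=\varepsilon^2$.

*Step 1: the small eigenvalues.* By (12) and (13), $(I-\Pi_0^x)s=O(\varepsilon\Lambda_\varepsilon)\to0$. Any limit point $s'$ of the bounded vectors $s$ therefore satisfies $s'-\bar s\in V_0\cap L^\perp$. This space is $\{0\}$ by A4, so $s\to\bar s$. In particular, $s_j\ge\lambda_+-o(1)$ for $j>r$. Hence

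$$\omega(y)-\omega(x)=\langle q(x),\Delta\rangle+O(\varepsilon^2)=\sum_{j>r}\frac{\mu s_j}{\phi''(\lambda_j)}+O(\varepsilon^2).$$

As $1/\phi''(\lambda_j)\ge\lambda_j/\alpha$, we obtain

$$(1+c)\omega(x)\le\omega(y)+C\varepsilon^2. \tag{24}$$

*Step 2: the equation on $T$.* Let $t\in T$ with $\|t\|=1$. By (8) and Lemma 2.1,

$$\langle s,(I-\Pi_0^x)t\rangle=\langle\nabla\ell(x),t\rangle+\langle\bar s-s,\Pi_0^xt\rangle+O(\omega(x)).$$

The middle term is $o(\varepsilon)$, because $\Pi_0^xt=O(\varepsilon)$. Expand $\nabla\ell(x)$ using Lemma 6.1 and (22), and apply (12) on the left. This gives

$$B(\Delta,t)+\Lambda_\varepsilon\widetilde N(\Delta,t)=\mu Q(a(x)+u(x),t)+O(\omega(x))+o(\varepsilon), \tag{25}$$

where $\widetilde N$ is the form (5) with its terms multiplied by $\gamma_{ij}$.

For $j>r$ we have $\lambda_j=O(\varepsilon)$, so Lemma 3.1(a) and (13) give $\frac12-o(1)\le\gamma_{ij}\le1+o(1)$. Thus $\widetilde N$ is bounded and uniformly positive definite on $T_2$. Also, $\widetilde N(v,\cdot)=O(\varepsilon\|v\|)$ for $v\in V_1$.

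*Step 3: splitting the equation.* Write $\Delta=\Delta_a+\Delta_u+\xi$, with $\Delta_a:=a(y)-a(x)$, $\Delta_u:=u(y)-u(x)$, and $\xi:=R\Pi_0\Delta$. By (22) and (24), $\xi=O(\omega(y)+\varepsilon^2)$. For unit $t\in T_2$, (25) yields

$$\widetilde N(\Delta_u,t)=-\widetilde N(\xi,t)+O(\varepsilon/\Lambda_\varepsilon). \tag{26}$$

Hence $|\Delta_u|\le C\omega(y)+o(\varepsilon)$. For unit $t\in T_1$, (25) then yields

$$B(\Delta_a,t)=\mu Q(a(x),t)+O(\omega(y))+o(\varepsilon).$$

Taking $t$ parallel to $a(x)$, we get $(1+c)|a(x)|\le|a(y)|+C\omega(y)+o(\varepsilon)$. Together with (24), and for large $M$, this gives

$$m(x)\le\theta_1m(y)+o(\varepsilon)$$

with $\theta_1<1$. By (22) and these bounds, $\varepsilon\le C(m(y)+|u(y)|)+o(\varepsilon)$. Therefore $\varepsilon\asymp m(y)+|u(y)|\asymp\|y-\bar x\|$, and (a) follows with a suitable $\theta\in(\theta_1,1)$.

*Step 4: parts* (b) *and* (c). In case (b), part (a) gives $\varepsilon\asymp|u(y)|$, $\Delta=o(\varepsilon)$, $\omega(x)=O(\varepsilon^2)$, and $\xi=O(\varepsilon^2)$. Thus $\Lambda(\lambda_j)\ge\Lambda_\varepsilon-O(1)$ for $j>r$, so $\gamma_{ij}\to1$ and $\widetilde N\to N$. On $T_2$, (25) becomes

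$$\Lambda_\varepsilon\widetilde N(\Delta_u,t)=\mu Q(u(y),t)+o(\varepsilon).$$

Since $\Lambda_\varepsilon=\Lambda(|u(y)|^2)+O(1)$, this proves (b).

In case (c), the numbers $\gamma_{ij}$ differ from one another by $o(1)$. So $\widetilde N=\gamma N+o(1)$ for a bounded scalar $\gamma$. By the choice of $R$, $N(\xi,t)=0$ for $t\in T_2$. Hence (26) gives $\Delta_u=o(\varepsilon)$. ∎

**THEOREM 6.1.** *Let $\phi\in\Phi$ be steep, let A1–A4 hold, and let $0<\underline\mu\le\mu_k\le\bar\mu$.*

(a) *For every $x^0\in\mathcal F^\circ$, exactly one of two cases occurs. Either $x^k\to\bar x$ linearly, or $\|x^k-\bar x\|/\|x^{k-1}-\bar x\|\to1$ and*

$$\lim_{k\to\infty}\frac{\Psi(\|x^k-\bar x\|)}{\sigma_k}=\lim_{k\to\infty}\frac{\Psi(\sqrt{F_k})}{\sigma_k}=\kappa_j\quad\text{for some }j\in\{1,\dots,p\}. \tag{27}$$

*For the entropy, (27) gives $\|x^k-\bar x\|=\exp(-(1+o(1))\sqrt{\kappa_j\sigma_k})$.*

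(b) *If $p\ge1$, then (27) holds with $\kappa_j=\kappa(\bar x)$ for all $x^0$ in a nonempty open subset of $\mathcal F^\circ$.*

(c) *If $p\ge1$, let $z\in\mathcal F^\circ$ lie outside the proper affine subspace $\{u=0\}$ of $\mathcal L$. Then the second case of* (a) *occurs for $x^0=\bar x+\eta(z-\bar x)$ whenever $\eta>0$ is small enough.*

*Proof.* Write $u_k,m_k,\omega_k$ for the values at $x^k$. The sublevel sets of $F$ in $\mathcal F^\circ$ are invariant under the iteration and shrink to $\bar x$. Every sequence enters each of them, and on a small one the factors $o(1)$ in Lemma 6.2(a) are uniformly small.

(a) Choose $0<c_0<1/(2C_0)$ with $\theta':=\theta/(1-2C_0c_0)^2<1$. Suppose that $x^{k-1}$ lies in a sufficiently small sublevel set and that $m_{k-1}\le c_0|u_{k-1}|$. Then $u_{k-1}\ne0$, because $\omega_{k-1}>0$. Lemma 6.2(a) gives $|u_k|\ge(1-2C_0c_0)|u_{k-1}|$ and

$$\frac{m_k}{|u_k|}\le\theta'\frac{m_{k-1}}{|u_{k-1}|}+o(1),\qquad\frac{\omega_k}{|u_k|^2}\le\theta'\frac{\omega_{k-1}}{|u_{k-1}|^2}+C. \tag{28}$$

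So the inequality $m\le c_0|u|$ persists once it holds in that sublevel set.

If it never holds there, Lemma 6.2(a) gives $m_k\le(\theta+o(1))m_{k-1}$, and $\|x^k-\bar x\|=O(m_k)$. This is linear convergence.

Otherwise, (28) implies $m_k=o(|u_k|)$ and $\omega_k=O(|u_k|^2)$. By (22) and (23), $x^k-\bar x=u_k+o(|u_k|)$ and $F_k\asymp|u_k|^2$. Lemma 6.2(b) gives

$$u_k=u_{k-1}-h_k\big[Hu_{k-1}+o(|u_{k-1}|)\big],\qquad h_k:=\frac{\mu_k}{\Lambda(|u_{k-1}|^2)}\to0. \tag{29}$$

Thus the ratio of successive errors tends to one, which excludes linear convergence. Also $\sum_kh_k=\infty$, since $u_k\to0$.

We finish with an argument of Poincaré–Perron type. Let $\rho_k:=Q(u_k)/N(u_k)$ and $\Sigma:=\{\kappa_1,\dots,\kappa_p\}$. By (29),

$$\rho_k-\rho_{k-1}=-2h_k\left(\frac{|Hu_{k-1}-\rho_{k-1}u_{k-1}|^2}{|u_{k-1}|^2}+o(1)\right)\le-2h_k\big(\operatorname{dist}(\rho_{k-1},\Sigma)^2-o(1)\big). \tag{30}$$

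The increments tend to zero. Hence, for each $\beta\notin\Sigma$ and all large $k$, the inequality $\rho_{k-1}\le\beta$ implies $\rho_k\le\beta$. It follows that $\rho_k$ converges. By (30) and $\sum_kh_k=\infty$, its limit is some $\kappa_j$.

Now (29) gives $\ln(|u_{k-1}|/|u_k|)=(\kappa_j+o(1))h_k$, and so

$$\Psi(|u_k|)-\Psi(|u_{k-1}|)=(\kappa_j+o(1))\mu_k.$$

Summation and Lemma 3.1(d) prove (27).

(b) Choose $\beta>\kappa_1$ with $\Sigma\cap(\kappa_1,\beta]=\emptyset$. For $\eta>0$, consider the open set of $x^0\in\mathcal F^\circ$ such that

$$F_0<\eta,\qquad m_0<\eta|u_0|,\qquad\omega_0<|u_0|^2,\qquad\rho_0<\beta.$$

This set is nonempty. Indeed, the inequalities hold near $\bar x$ along a curve in $\mathcal M\setminus\{\bar x\}$ tangent to a first eigenvector of $H$, and they survive a small move toward a point of $\mathcal F^\circ$.

By (28), $\sup_km_k/|u_k|\to0$ uniformly on this set as $\eta\to0$, while $\sup_k\omega_k/|u_k|^2$ stays bounded. For small $\eta$, the numbers $h_k$ and the errors in (29) and (30) are therefore uniformly small from $k=1$ onward. Thus $\rho_k\le\beta$ for all $k$, and the limit is $\kappa_1=\kappa(\bar x)$.

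(c) Fix an integer $K$ and let $\eta\downarrow0$. By Lemma 6.2(a), $\|x^k-\bar x\|=O(\eta)$ for $k\le K$. Also, $\lambda_n(x^0)\ge\eta\lambda_n(z)$. By (14), $\lambda_n(x^{k-1})\le C/\phi''(\lambda_n(x^k))$, so Lemma 3.1(b) gives

$$\Lambda(\lambda_n(x^k))\le\Lambda(\lambda_n(x^{k-1}))+C.$$

Hence $\Lambda(\lambda_j(x^k))=\Lambda(\eta)+O(1)$ for $j>r$ and $k\le K$. Parts (a) and (c) of Lemma 6.2 yield

$$u_K=\eta u(z)+o(\eta),\qquad m_K\le C\theta^K\eta+o(\eta),$$

with $C$ independent of $K$. Choose $K$ with $C\theta^K<c_0|u(z)|$. For small $\eta$ we then have $m_K\le c_0|u_K|$ in the sublevel set used in (a), so the second case occurs. ∎

*Remark* 6.1. The quadratic test problems of [16] have $\mathcal L=\mathbb V$, so nondegeneracy is automatic and $p=\dim V_{1/2}$. If the solution is unique and strictly complementary, then $p\ge1$ as soon as one of its blocks is a nonzero boundary point of an SOC of dimension at least three.

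## 7. Comparison with other distances.

We first treat the kernels of $\Phi$ that are not steep.

**PROPOSITION 7.1.** *Let A1–A3 hold with a unique solution $\bar x$, and let $\mu_k\ge\underline\mu>0$. If $\phi\in\Phi$ and $\phi'(0+)>-\infty$, then (2) converges linearly from every starting point.*

*Proof.* By (10), $x^k\to\bar x$. For fixed $t'>0$ and bounded $t>0$, the finite slope gives $d_\phi(t',t)\le C(t'-t)^2$. Also, $d_\phi(0,t)=\int_0^t\tau\phi''(\tau)\,d\tau\le Ct$. By (7), (11), and A3, for large $k$,

$$D(x^k,\bar x)\le C\big(\|x^k-\bar x\|^2+\langle\bar q,x^k\rangle\big)\le CF_k.$$

Now (9) gives $(1+c)D(x^k,\bar x)\le D(x^{k-1},\bar x)$. Finally, $\|x^k-\bar x\|^2\le CF_k\le CD(x^{k-1},\bar x)$. ∎

Combining this with Theorem 6.1(b) gives the following criterion.

**COROLLARY 7.1.** *Let A1–A4 hold with $p\ge1$, and let $0<\underline\mu\le\mu_k\le\bar\mu$. A kernel $\phi\in\Phi$ gives linear convergence from every starting point if and only if $\phi'(0+)>-\infty$.*

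Next we exchange the arguments of the entropy distance. This gives the usual entropic proximal method [10], whose iterates lie in $\mathcal F^\circ$:

$$\tilde x^0=x^0,\qquad\tilde x^k=\operatorname*{argmin}_{x\in\mathcal F}\big\{f(x)+\mu_k^{-1}D(\tilde x^{k-1},x)\big\}. \tag{31}$$

**PROPOSITION 7.2.** *Let $f$ be linear, let A1–A4 hold with $p\ge1$, and let $\mu_k\ge\underline\mu>0$. For almost every $x^0\in\mathcal F^\circ$, the sequence (31) satisfies $\liminf_k\sigma_k\|\tilde x^k-\bar x\|>0$.*

*Proof.* Summing the optimality conditions gives

$$g^k:=(\ln x^0-\ln\tilde x^k)/\sigma_k\in\bar s+L^\perp.$$

Thus $\tilde x^k$ minimizes $f+\sigma_k^{-1}D(x^0,\cdot)$ on $\mathcal F$, and so $\tilde x^k\to\bar x$. We have $g^k+Ce\in\mathcal K$, and $\langle g^k,\tilde x^k\rangle$ is bounded. As in Proposition 3.1(c), $g^k$ is bounded.

Fix $0\ne t\in T$. Since $\langle g^k,t\rangle=\langle\bar s,t\rangle=0$,

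$$\langle\ln x^0-\ln\tilde x^k,(I-\Pi_0^{\tilde x^k})t\rangle=-\sigma_k\langle g^k,\Pi_0^{\tilde x^k}t\rangle=O(\sigma_k\|\tilde x^k-\bar x\|).$$

The left side tends to $\langle\ln x^0,t\rangle-\sum_{i\le r}t_i\ln\bar\lambda_i$. This function of $x^0$ is strictly increasing along lines parallel to $t$, so it vanishes only on a null set. ∎

*Example* 7.1. Let $\mathcal K$ be the three-dimensional SOC, let $\mathcal L=\{(1,\zeta_1,\zeta_2)\}$, and minimize $-\zeta_1$. The feasible set is the unit disc. We have $\bar x=(1,1,0)$, $\bar s=\frac12(1,-1,0)$, $p=1$, and $\kappa_1=1$. Use the entropy and a constant step $\mu$.

If $\zeta_2^k=0$, then (8) gives $\zeta_2^{k-1}=0$. So a sequence that starts off the axis stays off it. In polar coordinates $(\varrho_k,\vartheta_k)$, the tangential component of (8) reads

$$\frac{\varrho_{k-1}}{\varrho_k}\,\ln\frac{1+\varrho_k}{1-\varrho_k}\,\sin(\vartheta_{k-1}-\vartheta_k)=\mu\sin\vartheta_k.$$

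As $\varrho_k\to1$ and $\vartheta_k\to0$, this forces $\vartheta_{k-1}/\vartheta_k\to1$, which excludes linear convergence. By Theorem 6.1(a), every starting point with $\zeta_2^0\ne0$ gives

$$\|x^k-\bar x\|=\exp\big(-(1+o(1))\sqrt{\mu k}\big).$$

From the same points, the proof of Proposition 7.2 with $t=(0,0,1)$ gives $\|\tilde x^k-\bar x\|\ge c/k$.

## 8. Conclusions.

Under assumptions A1–A3 and with steps bounded above and away from zero, the entropy-like proximal algorithm converges at least root-exponentially on every symmetric cone. When the solution is unique and nondegenerate, the possible sublinear rates are determined by the kernel through $\Psi$ and by the problem through the eigenvalues of $H$. If $p\ge1$, the slowest of them occurs on an open set of starting points.

The results are asymptotic and concern exact subproblem solutions and $C^2$ objectives. Theorem 6.1(c) shows that, for $p\ge1$, linear convergence is exceptional along rays issuing from the solution. We have not proved that the starting points with linear convergence form a null set in all of $\mathcal F^\circ$, nor that $\kappa_1$ occurs almost everywhere. Whether the constant in Theorem 5.1 is also exact for degenerate problems remains open.
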